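\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathcal{R}}

\title{The Price of Local Weights in Parameter-free Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the regret bound of NormalHedge can be improved. NormalHedge
and most of its successors compute the weight of an action from the regret
to that action. For these algorithms, the best known bounds on the regret to
the top $\epsilon$-quantile have leading term $\sqrt{2T\ln(1/\epsilon)}$,
which is twice the known lower bound.

In this paper, we show that the factor of two is inherent in this way of
computing weights. We prove an inequality between the regrets to any two
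quantiles. It holds whenever the weight of each action is, even
approximately, a function of its own losses and those of the learner, and it
is asymptotically tight for every pair of quantiles. Together with a sharper
upper bound, it gives the exact leading constant of NormalHedge.
\end{abstract}

\section{Introduction}

This paper is about lower bounds for decision-theoretic online learning
(DTOL)~\cite{FS97}. In each of $T$ rounds, a learner spreads a unit of
probability over $N$ actions, the actions receive losses in $[0,1]$, and the
learner pays the weighted average. Its \emph{regret} to an action is the
amount by which its total loss exceeds that of the action.

For problems with very many actions, Chaudhuri, Freund and Hsu~\cite{CFH09}
proposed to measure the regret to the top $\epsilon$-quantile of the actions.
If $\epsilon$ is known, the Hedge algorithm can be tuned to keep this regret
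below $\sqrt{T\ln(1/\epsilon)/2}$, and the constant is
optimal~\cite{NBCOR21}. The NormalHedge algorithm of~\cite{CFH09} needs no
tuning, and its bound has leading term $\sqrt{3T\ln(1/\epsilon)}$ for all
$\epsilon$ at once. Later algorithms reduced the $3$ to
$2$~\cite{CV10,HLP22,ZCP22}, which still leaves twice the regret of tuned
Hedge.

Much of the appeal of these algorithms lies in their form. In most of them,
each action computes its weight from its own history of regrets, and the
weights are then normalized. We call such algorithms \emph{local}.
NormalHedge is nearly local, since its actions share only a slowly changing
scale. It is natural to hope that a better weight function would remove the
remaining factor of two.

We prove that no weight function does. Let $\Reg(\epsilon)$ be the
worst-case regret to the top $\epsilon$-quantile. When there are enough
actions, every local or nearly local algorithm satisfies, up to lower-order
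terms,
\[
\left(\sqrt{\Reg(\epsilon)}+\sqrt{\Reg(\epsilon')}\right)^2
\ \ge\ \sqrt{2T\ln\frac1\epsilon}+\sqrt{2T\ln\frac1{\epsilon'}}\,.
\]
For \emph{every} pair $\epsilon,\epsilon'$, some local algorithm attains
equality. With $\epsilon'=\epsilon$, the inequality is the known lower bound.
With $\epsilon'=1/2$, it says that an algorithm whose regret to the median
action is $O(\sqrt T)$ must suffer $\sqrt{2T\ln(1/\epsilon)}$ at the top
$\epsilon$-quantile. Improving this constant by any fixed amount raises the
regret to the median to order $\sqrt{T\ln(1/\epsilon)}$, as large as for
Hedge tuned to $\epsilon$.

The weights may depend on the whole history, on the identity of the action
and on $T$, and they need not be continuous or come from a potential. The
algorithm may even redesign them, with full information, once every $\tau$
rounds for a large constant $\tau$. Some restriction is necessary, because
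running several copies of Hedge under a master avoids the factor of two.
That procedure is the one which NormalHedge was designed to replace.

For NormalHedge itself we also prove the matching upper bound. The constant
$3$ of~\cite{CFH09} can be lowered to $2$ and no further. At the cost of a
larger constant, the additive term in $N$ can be removed altogether.

For the median, we determine the whole trade-off in the range
$\Reg(1/2)\le\Reg(\epsilon)/9$. We leave open the rest of this curve, and
also the case in which the top quantile contains fewer than about $T\ln T$
actions.

Section~2 defines the algorithms that we study, and Section~3 illustrates the
construction on a small example. Section~4 discusses earlier work. Section~5
states the results and derives the lower bound from three lemmas. The other
proofs are in Section~6.

\section{Algorithms}

\subsection{Setting}

There are $N\ge2$ actions and $T\ge2$ rounds. In round $t$, the learner picks
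a distribution $p_t$ as a deterministic function of the past losses. Action
$i$ then receives a loss $\ell_{i,t}\in[0,1]$. We write
\[
\ell_{A,t}=\sum_{i=1}^N p_{i,t}\ell_{i,t},\qquad
r_{i,t}=\ell_{A,t}-\ell_{i,t},\qquad R_{i,t}=\sum_{u=1}^t r_{i,u}.
\]
The regret to the top $\epsilon$-quantile at time $t$ is the
$\lceil\epsilon N\rceil$-th largest $R_{i,t}$. Its supremum over loss
sequences, at time $T$, is $\Reg(\epsilon)$. This is non-negative and
non-increasing in $\epsilon$. We abbreviate
\[ q(\epsilon)=\sqrt{2T\ln(2/\epsilon)}. \]

NormalHedge uses the potential $\phi(x,c)=\exp([x]_+^2/2c)$, where
$[x]_+=\max\{x,0\}$. It solves $\frac1N\sum_i\phi(R_{i,t},c_t)=e$ for the
scale $c_t$ and plays $p_{i,t+1}\propto[R_{i,t}]_+\,\phi(R_{i,t},c_t)$. While
all regrets are zero, we let $c_t=0$ and let it play uniformly. The scale
never decreases~\cite{CFH09}.

\subsection{Local rules}

Divide the rounds into consecutive \emph{windows} of $\tau$ rounds. A
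\emph{$\tau$-local rule} gives action $i$ in round $t$ a weight
$w_{i,t}\ge0$, which may be any function of
\begin{enumerate}
\item $i$, $t$, $N$ and $T$;
\item the losses of all actions in all earlier windows;
\item the losses of action $i$ and of the learner in the earlier rounds of
the current window.
\end{enumerate}
Let $\hat p_t$ be the distribution proportional to these weights, or the
uniform distribution if they all vanish. The \emph{defect} of an algorithm is
\[
D_\tau=\inf_{\tau\text{-local rules}}\ \ \sup_{\text{loss sequences}}\ \
\sum_{t=1}^T\|p_t-\hat p_t\|_1,
\]
where the learner's losses given to the rule are those of the algorithm.

An algorithm is \emph{local} if it follows a rule in which $w_{i,t}$ depends
on the losses only through those of action $i$ and of the learner. In this
case $D_\tau=0$ for every $\tau$. Examples are Hedge with any preset learning
rates, polynomial weights~\cite{CL06}, NormalHedge.DT~\cite{LS14},
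AdaNormalHedge~\cite{LS15}, Squint~\cite{KE15}, coin betting~\cite{OP16}, and
the algorithm of~\cite{HLP22}. Switching between such rules at $m$ times,
chosen with full information, gives $D_\tau\le2\tau m$. For NormalHedge,
after one preliminary round, we will see that $D_\tau$ is only
$O(\tau\ln N\,\ln(T\ln N))$.

\section{An Illustrative Example}

This section is informal, and the proofs do not depend on it.

The usual lower bound draws the losses as independent fair bits. The regrets
then spread out across the actions with variance $1/4$ per round, which puts
the top $\epsilon$-quantile at $\sqrt{T\ln(1/\epsilon)/2}$. To double this,
we need variance $1$ per round. But a regret of $+1$ requires $\ell_{A,t}=1$,
and a regret of $-1$ requires $\ell_{A,t}=0$, so the two never occur in the
same round.

They can occur in different rounds. Suppose that a set $X$ of actions has
very little probability, so that the adversary can set the learner's loss by
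means of the other actions. Split $X$ into two halves. Over two rounds, give
them the regrets in one of the following matrices, chosen uniformly at
random, where rows are halves and columns are rounds:
\[
\begin{bmatrix}+1&0\\0&-1\end{bmatrix},\quad
\begin{bmatrix}0&-1\\+1&0\end{bmatrix},\quad
\begin{bmatrix}-1&0\\0&+1\end{bmatrix},\quad
\begin{bmatrix}0&+1\\-1&0\end{bmatrix}.
\]
No column contains both signs. The row sums are always $+1$ and $-1$, so
repeating this with fresh splits produces variance $1/2$ per round.

An observer of the whole first column can predict the second. An observer of
one row sees a fair game: a non-zero entry is followed by zero, and a zero is
followed by a fair sign. If each weight depends only on its own row, then the
weighted regret of $X$ has mean zero. Since $\sum_ip_{i,t}r_{i,t}=0$, the
learner builds up no lead over the actions outside $X$. Without such a lead,
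moving much probability to $X$ would risk a large regret to those actions.

Lemma~\ref{lem:matrix} gives a longer version of these matrices. Its variance
per round approaches $1$, and its rows remain fair even when the learner's
losses are visible.

\section{Related work}\label{sec:related}

Chernov and Vovk~\cite{CV10} gave the first quantile bound that does not
involve $N$. They also reached the leading term $\sqrt{2T\ln(1/\epsilon)}$,
with an extra term of order $\sqrt{T\ln\ln T}$. Harvey, Liaw and
Portella~\cite{HLP22} and Zhang, Cutkosky and Paschalidis~\cite{ZCP22}
obtained this constant without the extra term. These analyses charge each
action for instantaneous regrets of size $1$, although the variance of the
regrets under $p_t$ is at most $1/4$. Freund et al.~\cite{FHPQW26} show that
a variant of NormalHedge is governed by a second moment under a distribution
different from $p_t$. Our result shows that in the worst case the full charge
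is needed.

Negrea et al.~\cite{NBCOR21} proved the lower bound with leading term
$\sqrt{T\ln(1/\epsilon)/2}$, which holds for all algorithms. We know of no
larger published bound for the class studied here. Their own algorithm and
that of~\cite{CV10} define the weights implicitly, and we do not bound their
defects. Gravin, Peres and Sivan~\cite{GPS17} proved sharp lower bounds for
families of exponential weights algorithms, against the best action.
Trade-offs between comparators were studied by Even-Dar et
al.~\cite{EKMW08}, for the best action and the average, and by
Koolen~\cite{Koo13}, for individual actions. Those trade-offs apply to every
algorithm, whereas ours separates two kinds of algorithm.

The other side of the separation is a standard construction, described in
Section~4 of~\cite{CFH09}. Hedge with rate $\eta$ has regret at most
$\ln(1/u)/\eta+\eta T/8$ to the worst action in any set of prior mass
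$u$~\cite{CL06}. Run copies with rates $2k/\sqrt T$ for
$1\le k\le\lceil\sqrt{2\ln N}\rceil$, and combine them by Hedge with rate
$1/\sqrt T$ and prior proportional to $1/k^2$. For
$1/N\le\epsilon\le1/2$, the copy $k=\lceil\sqrt{2\ln(1/\epsilon)}\rceil$
gives
\begin{equation}\label{eq:stack}
\Reg(\epsilon)\le\sqrt{T\ln(1/\epsilon)/2}
+O\big(\sqrt T\ln\ln(4/\epsilon)\big).
\end{equation}
Each probability changes by a factor $\exp(O(\sqrt{(\ln N)/T}))$ per round.
Comparing with the rule that repeats the first distribution of each window,
we get $D_\tau=O(\tau\sqrt{T\ln N})$.

The integration by parts in the proof of Lemma~\ref{lem:matrix} is borrowed
from the proof of the van Trees inequality~\cite{GL95}. The algorithm in
Theorem~\ref{thm:tight} mixes exponential potentials, as
in~\cite{CV10,KE15}; what is new is the smaller charge per round.

\section{Analysis}

\subsection{Main results}

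The lower bound applies to every algorithm, through its defect.

\begin{theorem}\label{thm:main}
For every $0<\gamma<1$ and every integer $\tau\ge10\lceil10/\gamma\rceil^3$,
there is a constant $C$ with the following property. If
$0<\epsilon\le\epsilon'\le1/2$ and $\epsilon N\ge CT\ln T$, then every
algorithm satisfies
\[
\left(\sqrt{\Reg(\epsilon)}+\sqrt{\Reg(\epsilon')}\right)^2\ge
(1-\gamma)\big(q(\epsilon)+q(\epsilon')\big)
-C\left(D_\tau+\sqrt T+\ln\frac1\epsilon\right).
\]
\end{theorem}

Our constant $C$ is very large, and we have not tried to reduce it. The
leading term, however, cannot be improved.

\begin{theorem}\label{thm:tight}
Let $\epsilon_1,\epsilon_2\in(0,1/2]$, $q_j=q(\epsilon_j)$ and $Q=q_1+q_2$.
Let $\theta_1,\theta_2>0$ satisfy $\theta_1+\theta_2=1$ and
\begin{equation}\label{eq:admissible}
\frac{q_j}{Q}\le\frac{8\theta_j^3}{1+4\theta_j^2}\qquad(j=1,2).
\end{equation}
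Then there is a local algorithm with
\[
\Reg(\epsilon_j)\le\theta_j^2\,Q+72\max_k\frac{\ln(2/\epsilon_k)}{\theta_k^2}
\qquad(j=1,2).
\]
The choice $\theta_j=1/4+q_j/(2Q)$ always satisfies \eqref{eq:admissible}.
\end{theorem}

\begin{theorem}\label{thm:nh}
For all loss sequences, all $t$ and all $0<\epsilon\le1$, the regret of
NormalHedge to the top $\epsilon$-quantile is at most
\[
\sqrt{2(1+\ln(1/\epsilon))}\cdot
\min\left\{6\sqrt t,\ \sqrt t+61\sqrt{1+\ln N}\right\}.
\]
\end{theorem}

The following corollary describes the limit in which the additive terms
disappear.

\begin{corollary}\label{cor}
Let $T\to\infty$ and $\epsilon\to0$, with $\ln(1/\epsilon)=o(T)$ and
$\epsilon N\ge T^2$. Write $q=q(\epsilon)$.
\begin{enumerate}
\item[(a)] Let $0\le\alpha\le1$. If $D_\tau=o(q)$ for each fixed $\tau$ and
$\Reg(1/2)\le(\alpha^2+o(1))\,q$, then
\[ \Reg(\epsilon)\ge\big((1-\alpha)^2-o(1)\big)\,q. \]
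For each $\alpha\le1/4$, a local algorithm attains both bounds.
\item[(b)] If $\ln N\ln T=o(q)$, then NormalHedge has
$\Reg(\epsilon)=(1+o(1))\sqrt{2T\ln(1/\epsilon)}$.
\end{enumerate}
\end{corollary}

If $\ln T=o(\ln N)$ and $\ln N=o(T/\ln^2T)$, we may take $\epsilon=T^2/N$.
Part (b) and Theorem~\ref{thm:nh} then show that the worst-case regret of
NormalHedge to the \emph{best} action is $(1+o(1))\sqrt{2T\ln N}$, twice that
of tuned Hedge. In the same regime, \eqref{eq:stack} shows that the hypothesis
$D_\tau=o(q)$ cannot be weakened to $D_\tau=O(q)$.

The rest of this section proves Theorem~\ref{thm:main}. Fix
$\delta=1/\lceil10/\gamma\rceil$, so that $\tau\ge10/\delta^3$, and let
$n=\lfloor T/\tau\rfloor$ be the number of full windows. The letter $C$
denotes constants that depend only on $\delta$ and $\tau$, and may change
from line to line.

\subsection{Regret bounds from the variance}

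The first lemma provides the matrices promised in Section~3.

\begin{lemma}\label{lem:matrix}
There are an integer $M=M(\delta,\tau)$, a random vector
$s\in\{-1,1\}^\tau$ and a random $M\times\tau$ matrix $\rho$ such that:
\begin{enumerate}
\item[(i)] $\rho_{a,t}\in\{0,s_t\}$ for all $a$ and $t$;
\item[(ii)] $\E[\rho_{a,t}\mid s_1,\dots,s_{t-1},\rho_{a,1},\dots,\rho_{a,t-1}]=0$
for all $a$ and $t$;
\item[(iii)] the variance $v$ of the $M$ row sums satisfies
$\E v\ge(1-2\delta)\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct one row $x$. Draw $b\in[-\delta,\delta]$ from the density
$\nu(b)=\frac{15}{16\delta}(1-b^2/\delta^2)^2$. Given $b$, draw the pairs
$(x_t,s_t)$ independently. The values $(1,1)$ and $(-1,-1)$ each have
probability $(1-\delta)/2$, and $(0,\pm1)$ has probability $(\delta\pm b)/2$.
Given $b$ and the earlier pairs, $x_t$ has mean zero and variance
$1-\delta$. Hence $x$ satisfies (i) and (ii), and $S=\sum_tx_t$ has
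$\E S^2=(1-\delta)\tau$.

Given $b$, the probability of $s$ is $L_s(b)=\prod_t(1+bs_t)/2$, and
\[
\E[S\mid s,b]=(1-\delta)\sum_t\frac{s_t}{1+bs_t}
=(1-\delta)\frac{L_s'(b)}{L_s(b)}.
\]
As $\nu(\pm\delta)=0$, integration by parts gives
\[
\E[S\mid s]=(1-\delta)\frac{\int\nu L_s'}{\int\nu L_s}
=-(1-\delta)\,\E\left[\frac{\nu'(b)}{\nu(b)}\,\Big|\,s\right].
\]
By Jensen's inequality, the second moment of this quantity is at most
$\int(\nu')^2/\nu=10/\delta^2\le\delta\tau$. Therefore
$\E\,\Var(S\mid s)\ge(1-2\delta)\tau$.

Since $\delta$ is rational, so are all the probabilities $\Pr(x\mid s)$. Let
$M$ be a common denominator. Given $s$, list each $x$ exactly
$M\Pr(x\mid s)$ times, and let the rows of $\rho$ be this list in uniformly
random order. Each row, together with $s$, has the law of $(x,s)$, and
$v=\Var(S\mid s)$.
\end{proof}

We will split the actions into $M$ parts afresh in each window. The next
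lemma chooses the splits in advance, so that any variance created within the
windows turns into quantile regret.

\begin{lemma}\label{lem:labels}
Let $n\ge1$, let $G$ be a finite set, and let $0<\beta\le0.9$ satisfy
$\beta|G|>32MT\ln(2T+1)$. There are labels
$\omega_i\in\{1,\dots,M\}^n$, $i\in G$, with the following property. Let
$f_1,\dots,f_n:\{1,\dots,M\}\to[-\tau,\tau]$ be arbitrary. Let $\mu$ and
$\sigma^2$ be the sums of their means and of their variances under the
uniform distribution. Then at least $\frac34\beta|G|$ elements $i$ satisfy
\[
\sum_{k=1}^nf_k(\omega_{i,k})\ge
\mu+(1-\delta)\,\sigma\sqrt{2\ln(1/\beta)}-C\big(\sqrt T+\ln(1/\beta)\big).
\]
\end{lemma}

\subsection{Bounds on the score and proof of Theorem~\ref{thm:main}}

It remains to create variance without lowering the mean regret. Assume that
$N\ge24\tau$. Divide the actions into a set $X$ of size $\lfloor N/8\rfloor$,
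sets $Z_1,\dots,Z_\tau$ of size $\lfloor N/(8\tau)\rfloor$, and the remainder
$Y$. Then
\[ |X|\ge N/12,\qquad|Y|\ge3N/4,\qquad|Z_t|\ge N/(16\tau). \]
Suppose that the actions in $X$ and $Y$ have labels. In window $k$, let $X_a$
and $Y_a$ consist of the actions of $X$ and $Y$ with $\omega_{i,k}=a$. The
sets $X_a$, $Y_a$ and $Z_t$ are the \emph{cells} of the window. A
\emph{play} of the window assigns a loss in $[0,1]$ to every cell, empty or
not, in each round. Each action receives the loss of its cell.

Fix $\theta\in[\delta,1/2]$, and let
\[ h=\delta^2/\tau,\qquad\kappa=\delta h/4,\qquad g=2^{-\tau}\kappa. \]
Define a distribution $\pi$ on the cells by
\[
\pi(X_a)=\frac{(1-\delta^2)\theta}{M},\qquad
\pi(Y_a)=\frac{(1-\delta^2)(1-\theta)}{M},\qquad\pi(Z_t)=h.
\]
The \emph{score} of a play is the $\pi$-average of the regrets to the cells
over the window.

If the algorithm ever strays from $\pi$, the adversary can obtain a positive
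score. Otherwise it follows Figure~\ref{fig:adv}, where $p_t(B)$ is the total
probability of cell $B$. The cell $Z_t$ is used once per window, to hold the
learner's loss at a value that reveals nothing except $s_t$.

\begin{figure}[t]
\begin{center}
\framebox[\textwidth]{\begin{minipage}{0.92\textwidth}
\vskip 0.08in
Initially: draw a fresh pair $(s,\rho)$ as in Lemma~\ref{lem:matrix}.\\
For the rounds $t=1,\dots,\tau$ of the window:
\begin{enumerate}
\item Set $\lambda_t=1-\theta$ if $s_t=1$, and $\lambda_t=\theta$ if $s_t=-1$.
\item Set $r_t(X_a)=(1-\theta)\rho_{a,t}$ and $r_t(Y_a)=-\theta\rho_{a,t}$
for each $a$.
\item Set $r_t(Z_u)=0$ for $u\ne t$, and
$r_t(Z_t)=-\sum_Bp_t(B)r_t(B)/p_t(Z_t)$, where $B$ ranges over the cells
$X_a$ and $Y_a$.
\item Give every cell $B$ the loss $\lambda_t-r_t(B)$.
\end{enumerate}
\vskip 0.04in
\end{minipage}}
\caption{The adversary in a window of the second type.}
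\label{fig:adv}
\end{center}
\end{figure}

\begin{lemma}\label{lem:window}
Fix an algorithm and a $\tau$-local rule, and let
$d_t=\|p_t-\hat p_t\|_1$. For any history before a window, at least one of the
following holds.
\begin{enumerate}
\item Some play of the window has score at least $g$.
\item Figure~\ref{fig:adv} defines a valid play for every outcome of
$(s,\rho)$, and the regret to cell $B$ in round $t$ is $r_t(B)$. The score is
at least $\Gamma-C\sum_{t=1}^\tau d_t$, for a random variable $\Gamma$ with
$\E\Gamma=0$ and $|\Gamma|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Reg=\Reg(\epsilon)$, $\Reg'=\Reg(\epsilon')$ and
$Q=q(\epsilon)+q(\epsilon')$. Let $E$ denote any quantity of the form
$C(D_\tau+\sqrt T+\ln(1/\epsilon))$. If $\epsilon>1/(20\tau)$, then
$Q\le C\sqrt T$. If $\tau Q>gT$, then $Q^2\le8T\ln(2/\epsilon)$ gives
$Q\le C\ln(1/\epsilon)$. The theorem is trivial in both cases, so we assume
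\begin{equation}\label{eq:assume}
\epsilon\le1/(20\tau)\qquad\text{and}\qquad\tau Q\le gT.
\end{equation}
In particular, $n\ge1$. Let
$\theta^*=\sqrt{\Reg'}/(\sqrt\Reg+\sqrt{\Reg'})\le1/2$, reading $0/0$ as
$1/2$, and set $\theta=\max\{\delta,\theta^*\}$. Label $X$ by
Lemma~\ref{lem:labels} with $\beta=16\epsilon$, and $Y$ with
$\beta=1.8\epsilon'$. This is possible because $\epsilon N\ge CT\ln T$.
Choose a rule with $\sum_td_t\le D_\tau+1$ on every loss sequence.

In each window, the adversary uses a play of score at least $g$ if there is
one, and follows Figure~\ref{fig:adv} otherwise. After window $n$, all losses
are zero. Let $n_1$ be the number of windows of the first type, $\Psi$ the
total score, and $V$ the sum of the variances $v$ over the windows of the
second type. Over these latter windows, the sums of $\Gamma$ and of $v-\E v$
are martingales with at most $T$ increments, each bounded by $C$. By
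Chebyshev's inequality, there is an outcome in which both sums are at least
$-C\sqrt T$. On the resulting loss sequence,
\begin{equation}\label{eq:totals}
\Psi\ge gn_1-E,\qquad V\ge(1-2\delta)T-\tau n_1-C\sqrt T.
\end{equation}

Let $f_k(a)$ be the regret to $X_a$ over window $k$. The regret to an action
$i\in X$ is $\sum_kf_k(\omega_{i,k})$. The variances of the $f_k$ sum to at
least $(1-\theta)^2V$. Let $\mu_X$ be the sum of their means. For $Y$, define
$\mu_Y$ in the same way; here the variances sum to at least $\theta^2V$. The
numbers $\frac34\beta|G|$ are at least $\epsilon N$ for $X$ and
$\epsilon'N$ for $Y$. Since $V\le\tau T$, Lemma~\ref{lem:labels} gives
\begin{align*}
\Reg&\ge\mu_X+(1-\delta)(1-\theta)\sqrt{V/T}\;q(\epsilon)-E,\\
\Reg'&\ge\mu_Y+(1-\delta)\,\theta\sqrt{V/T}\;q(\epsilon')-E.
\end{align*}
Each $Z_t$ consists of at least $\epsilon N$ identical actions, so the regret
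to it is at most $\Reg$. Hence
\begin{align*}
\Psi&\le(1-\delta^2)\big(\theta\mu_X+(1-\theta)\mu_Y\big)+\delta^2\Reg\\
&\le\theta\Reg+(1-\theta)\Reg'+\delta^2\Reg
-(1-2\delta)\,\theta(1-\theta)\sqrt{V/T}\;Q+E.
\end{align*}
By \eqref{eq:totals},
$\sqrt{V/T}\ge\min\{1,V/T\}\ge1-2\delta-\tau n_1/T-C/\sqrt T$. By
\eqref{eq:assume}, we have $Q\tau n_1/T\le gn_1$ and $Q/\sqrt T\le\sqrt T$.
Comparing the two bounds on $\Psi$ and dividing by
$\theta(1-\theta)\ge\delta/2$, we obtain
\[
\frac{\Reg}{1-\theta}+\frac{\Reg'}{\theta}+2\delta\Reg\ \ge\ (1-4\delta)Q-E.
\]
As $\theta\ge\theta^*$ and $1-\theta\ge(1-\delta)(1-\theta^*)$, the first two
terms sum to at most $(\sqrt\Reg+\sqrt{\Reg'})^2/(1-\delta)$. The left-hand
side is thus at most $(1+4\delta)(\sqrt\Reg+\sqrt{\Reg'})^2$. The theorem
follows because $8\delta\le\gamma$.
\end{proof}

\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:window}}

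We first show that, unless the first alternative holds, the algorithm stays
close to $\pi$ on every play. This makes Figure~\ref{fig:adv} feasible.
Locality is used only in the last step.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Suppose that every play has score less than $g$. Consider any initial part of
a play, and let $\xi_t=\sum_B|p_t(B)-\pi(B)|$, summed over all cells. Round
$t$ contributes $\sum_B(p_t(B)-\pi(B))\ell_t(B)$ to the score. This is always
at least $-\xi_t/2$. It equals $\xi_t/2$ if the cells with $p_t(B)>\pi(B)$
get loss $1$ and the others get loss $0$. Making this choice in round $t$ and
giving zero losses afterwards shows that $\xi_t\le2g+\sum_{u<t}\xi_u$. By
induction,
\[ \xi_t\le2^tg\le\kappa. \]

From now on, $B$ ranges over the cells $X_a$ and $Y_a$. Suppose that
Figure~\ref{fig:adv} has produced valid losses before round $t$. Then
$\xi_t\le\kappa$, so $p_t(Z_t)\ge h/2$. The terms for $X_a$ and $Y_a$ cancel
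in $\sum_B\pi(B)r_t(B)$, so
\[ |r_t(Z_t)|\le\frac{\kappa}{h/2}\le\delta\le\theta. \]
All values of $r_t$ therefore lie in $[\lambda_t-1,\lambda_t]$, and the
losses of round $t$ lie in $[0,1]$. By step~3, the learner's loss is exactly
$\lambda_t$. The regrets are thus as claimed, and the score is
\begin{equation}\label{eq:score}
h\sum_tr_t(Z_t)=-h\sum_t\sum_B\frac{p_t(B)}{p_t(Z_t)}\,r_t(B).
\end{equation}

Let $W_t(\cdot)$ be the total weight that the rule gives to a cell. Define
\[
u_t(B)=\min\left\{\frac2h,\frac{W_t(B)}{W_t(Z_t)}\right\},\qquad
\Gamma=-h\sum_t\sum_Bu_t(B)\,r_t(B),
\]
with $u_t(B)=0$ if $W_t(Z_t)=0$. Clearly $|\Gamma|\le4M\tau$. Before round
$t$, both the learner and $Z_t$ have had the losses
$\lambda_1,\dots,\lambda_{t-1}$, which are determined by
$s_1,\dots,s_{t-1}$. The losses of $X_a$ and $Y_a$ are determined by these
signs and by $\rho_{a,1},\dots,\rho_{a,t-1}$. As the rule is $\tau$-local,
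$u_t(X_a)$ and $u_t(Y_a)$ are functions of the same variables. Part (ii) of
Lemma~\ref{lem:matrix} now gives $\E\Gamma=0$.

In view of \eqref{eq:score}, it remains to show that
\[ \left|\frac{p_t(B)}{p_t(Z_t)}-u_t(B)\right|\le Cd_t. \]
If $d_t>\kappa$, this holds because both terms lie in $[0,2/h]$. If
$d_t\le\kappa$, then $h/2\le\hat p_t(Z_t)\le2h<|Z_t|/N$. So $\hat p_t$ is not
uniform, and it must be proportional to the weights. It follows that
$u_t(B)=\hat p_t(B)/\hat p_t(Z_t)$, and the difference is at most
$2d_t/h+4d_t/h^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:labels}}

We use Kolmogorov's converse exponential
inequality~\cite[Lemma~8.1]{LT91}. It states that for each $\delta>0$ there
are $K_0,\varepsilon_0>0$ with the following property. Let $S$ be a finite sum
of independent mean-zero variables, each bounded by $b$ in absolute value,
with $\Var\,S=\sigma^2>0$. If $x\ge K_0\sigma$ and
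$xb\le\varepsilon_0\sigma^2$, then
$\Pr(S>x)\ge\exp(-(1+\delta)x^2/2\sigma^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Let $F(\omega)=\sum_kf_k(\omega_k)$ with $\omega$ uniform, and let
$x=(1-\delta)\sigma\sqrt{2\ln(1/\beta)}$. Note that $\sigma^2\le\tau T$. If
the conditions above hold with $b=2\tau$, then $\Pr(F\ge\mu+x)\ge\beta$.
Otherwise $x\le K_0\sigma$ or $x\le4\tau\ln(1/\beta)/\varepsilon_0$, while
Chebyshev's inequality gives $\Pr(F\ge\mu-4\sigma)\ge15/16\ge\beta$. In all
cases,
\[
\Pr(F\ge y)\ge\beta\qquad\text{for }y=\mu+x-C\big(\sqrt T+\ln(1/\beta)\big).
\]

Round the values of each $f_k$ down to multiples of $1/n$. The resulting sum
$\tilde F$ satisfies $F-1\le\tilde F\le F$, and there are at most
$(2T+1)^{MT}$ possibilities for it. For each, let $H$ be the smallest set of
the form $\{\tilde F\ge z\}$ with probability at least $\beta$. On $H$ we have
$F\ge y-1$.

Draw the labels independently and uniformly. By the Chernoff bound, a given
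$H$ contains fewer than $\frac34\beta|G|$ of them with probability at most
$e^{-\beta|G|/32}<(2T+1)^{-MT}$. Some choice of labels is therefore good for
every $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The last claim of the theorem follows from
\begin{equation}\label{eq:linear}
\frac{8\theta^3}{1+4\theta^2}=2\theta-\frac{2\theta}{1+4\theta^2}
\ge2\theta-\frac12 .
\end{equation}
For the first claim, set
\[
\eta_j=\frac{q_j}{\theta_jT},\qquad
\psi_j=\frac{\theta_j^2Q-\theta_jq_j/2}{T},\qquad
\eta=\max\{\eta_1,\eta_2\}.
\]
Condition \eqref{eq:admissible} says that $\psi_j\ge\eta_j/8$. Also
$\psi_j\le Q/T=\theta_1\eta_1+\theta_2\eta_2\le\eta$. The additive term in
the theorem equals $36\eta^2T$, so we may assume that $\eta\le1/6$. Let
$\psi_j'=\psi_j+6\eta^2\le2\eta$. The algorithm is
\[
p_{i,t+1}\propto\eta_1\Phi_{i,1,t}+\eta_2\Phi_{i,2,t},\qquad
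\Phi_{i,j,t}=\exp\big(\eta_j(R_{i,t}-\psi_j't)\big).
\]

Fix a round, and let $\lambda$ be the learner's loss. We claim that there is
a number $m$ such that every instantaneous regret $r$ of this round satisfies
\begin{equation}\label{eq:slope}
\eta_jr^2/2-\psi_j\le mr\qquad(j=1,2).
\end{equation}
If $\lambda\in\{0,1\}$, all these regrets are zero, because all weights are
positive. Otherwise, by convexity, it suffices to check $r=\lambda$ and
$r=\lambda-1$. With $G_j(x)=\psi_j/x-\eta_jx/2$, a suitable $m$ exists if
$G_j(\lambda)+G_k(1-\lambda)\ge0$ for all $j,k$. For $j=k$, this sum is at
least $4\psi_j-\eta_j/2\ge0$. For $j\ne k$, the inequality
$1/x\ge2/\theta_j-x/\theta_j^2$ gives
\[ T\,G_j(x)\ge2\theta_jQ-q_j-xQ, \]
so the sum is at least $(2Q-Q-Q)/T=0$. This proves \eqref{eq:slope}.

For $|x|\le1$ we have $e^x\le1+x+x^2/2+|x|^3$. Since
$(r-\psi_j')^2\le r^2+5\eta$ and $|r-\psi_j'|^3\le3$, it follows that
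\[
e^{\eta_j(r-\psi_j')}\le1+\eta_j\big(r-\psi_j+\eta_jr^2/2\big)
\le1+(1+m)\,\eta_jr.
\]
Multiply by $\Phi_{i,j,t}$, with $r=r_{i,t+1}$, and sum over $i$ and $j$. The
linear terms cancel because $\sum_ip_{i,t+1}r_{i,t+1}=0$. Hence
$\sum_{i,j}\Phi_{i,j,T}\le2N$, and
\[
\Reg(\epsilon_j)\le\frac{\ln(2/\epsilon_j)}{\eta_j}+\psi_j'T
=\theta_j^2Q+6\eta^2T.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nh}}

As in~\cite{CFH09}, the equation for $c_t$ bounds the regret to the top
$\epsilon$-quantile by $\sqrt{2c_t(1+\ln(1/\epsilon))}$, so the task is to
bound the growth of $c_t$. We lower the rate from $3/2$ to $1$ by using the
fact that the losses have variance at most $1/4$ under $p_{t+1}$.

\begin{lemma}\label{lem:scale}
For every $t$, $\sqrt{c_{t+1}}\le\sqrt{c_t}+1$. Moreover, if $c_t>0$ and
$\eta=(1+\max_iR_{i,t})/c_t\le1/20$, then $c_{t+1}\le c_t+1+10\eta$.
\end{lemma}

\begin{proof}
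If $c_t=0$, the new regrets are at most $1$, so $c_{t+1}\le1$. Otherwise
write $c=c_t$, $x_i=[R_{i,t}]_+$, $z_i=x_i/\sqrt c$, $\phi_i=e^{z_i^2/2}$ and
$r_i=r_{i,t+1}$, and let $\langle\cdot\rangle$ denote the average over $i$.
The number $(x_i+1)/(\sqrt c+1)$ is a convex combination of $z_i$ and $1$,
with coefficients independent of $i$. The first claim follows from the
convexity of $e^{z^2/2}$.

Let $S=\langle z^2\phi\rangle=2\langle\phi\ln\phi\rangle$. By Jensen's
inequality, $S\ge2e$. For $z\ge0$ and $r^2\le1$,
\[ (1+z^2)r^2\le z^2+z(4r^2-1)+e^{1-z^2/2}-1. \]
Indeed, both sides are affine in $r^2$. At $r^2=0$, the right-hand side is at
least $z^2/2-z+1>0$. At $r^2=1$, we need $3z+e^{1-z^2/2}\ge2$, which is clear
for $z\ge1$ and follows from $e^y\ge1+y$ for $z\le1$. Now multiply by
$\phi_i$ and average. The variance bound gives
$\langle z\phi(4r^2-1)\rangle\le0$, and $\langle\phi\rangle=e$, so
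\[ \langle(1+z^2)\phi\,r^2\rangle\le S. \]

Since $(x_i+1)^2/c\le z_i^2+2\eta$, the second derivative of $\phi(\cdot,c)$
is at most $e^{3\eta}(1+z_i^2)\phi_i/c$ at non-zero points below $x_i+1$. The
first derivative is continuous, and $\langle z\phi\,r\rangle=0$. Taylor's
theorem gives
\begin{equation}\label{eq:up}
\langle\phi(R_{i,t+1},c)\rangle\le e+\frac{e^{3\eta}S}{2c}.
\end{equation}

Let $\Delta=1+10\eta\le3/2$, $c'=c+\Delta\le(1+1.5\eta)c$ and
$y_i=[R_{i,t+1}]_+$. As $y_i^2\ge x_i^2-2x_i$, we have
$y_i^2/c'\ge z_i^2-\Delta\eta^2-2\eta\ge z_i^2-2.1\eta$. The potential is
convex in the scale, so raising the scale to $c'$ lowers its average by at
least
\[
\frac{\Delta}{2c'}\left\langle\frac{y^2}{c'}\,e^{y^2/2c'}\right\rangle
\ge\frac{\Delta}{2c'}\,e^{-1.05\eta}(S-2.1\eta e)
\ge\frac{\Delta e^{-4\eta}S}{2c}.
\]
For $\eta\le1/20$ we have $\Delta\ge e^{7\eta}$. By \eqref{eq:up}, the average
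potential at scale $c'$ is at most $e$, and so $c_{t+1}\le c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nh}]
We prove two bounds on $c_t$ by induction, starting from $c_0=0$.

The first is $c_t\le36t$. If $c_t\le25(t+1)$, the first part of
Lemma~\ref{lem:scale} gives $c_{t+1}\le36(t+1)$. Otherwise
$\eta\le(t+1)/c_t<1/25$, and $c_{t+1}\le c_t+3/2$.

The second is $\sqrt{c_t}\le b_t$, where $b_t=\sqrt t+61\sqrt\Lambda$ and
$\Lambda=1+\ln N$. If $\sqrt{c_t}\le b_t-1$, the first part of the lemma
suffices. Otherwise $\sqrt{c_t}\ge\max\{\sqrt{t+1},60\sqrt\Lambda\}$. Since
$\max_iR_{i,t}\le\sqrt{2c_t\Lambda}$, we get
$\eta\le3\sqrt{\Lambda/c_t}\le1/20$. Hence
\[ c_{t+1}\le b_t^2+1+30\sqrt{\Lambda/(t+1)}\le b_{t+1}^2.\qedhere \]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), apply Theorem~\ref{thm:main} with $\epsilon'=1/2$ and arbitrarily
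small fixed $\gamma$. This gives
$\sqrt{\Reg(\epsilon)}+\sqrt{\Reg(1/2)}\ge(1-o(1))\sqrt q$, which is the lower
bound. For $0<\alpha\le1/4$, apply Theorem~\ref{thm:tight} with
$(\epsilon_1,\epsilon_2)=(\epsilon,1/2)$ and
$(\theta_1,\theta_2)=(1-\alpha,\alpha)$. Condition \eqref{eq:admissible}
holds for $j=1$ by \eqref{eq:linear}, and eventually for $j=2$ because
$q_2/Q\to0$. For $\alpha=0$, let $\theta_2$ tend to zero slowly enough.

For (b), the hypothesis implies $\ln N=o(T)$, so Theorem~\ref{thm:nh} gives
the upper bound. For the lower bound, give loss $0$ to one action and loss
$1$ to all others in the first round. With $\Lambda=1+\ln N$, this makes
$c_1\ge1/(8\Lambda)$. Regard the continuation of NormalHedge as an algorithm
for $T-1$ rounds. Its regrets differ from those of NormalHedge by at most
$1$, so its regret to the median is $O(\sqrt T)$ by Theorem~\ref{thm:nh}.

To bound its defect, use the rule
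$w_{i,t}=[R_{i,t-1}]_+\,\phi(R_{i,t-1},\bar c)$, where $\bar c$ is the scale
at the start of the window. Let $y=c_{t-1}/\bar c-1\ge0$. Since
$[R_{i,t-1}]_+^2/2c_{t-1}\le\Lambda$, these weights are those of NormalHedge
multiplied by factors in $[1,e^{\Lambda y}]$. Therefore
\[
d_t\le\min\{2,e^{\Lambda y}-1\}\le2\Lambda\min\{1,y\}
\le4\Lambda\ln(c_{t-1}/\bar c).
\]
Summing over the windows gives
\[
D_\tau\le4\tau\Lambda\ln(c_T/c_1)\le4\tau\Lambda\ln(288\,T\Lambda)=o(q).
\]
The lower bound now follows from (a) with $\alpha=0$.
\end{proof}

\end{document}
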